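# Polylogarithmic Mixing of the Perturbed Unified Skew-Normal Gibbs Sampler in Bayesian Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbed unified skew-normal (pSUN) Gibbs sampler of Onorati and Liseo treats a logit posterior as a mixture of probit posteriors. In simulations its autocorrelations look insensitive to dimension and to class imbalance. We prove that it mixes in polylogarithmic time for every design and every Gaussian, or more generally log-concave, prior. With $n$ observations, and outside a set of responses of prior predictive probability $\delta$, the sampler goes from a cold start to within relative entropy $\delta$ of the posterior in $O(\log^{13}(2n/\delta))$ iterations. Its relaxation time is $O(\log^{7}(2n/\delta))$. The constants are universal: they involve neither the number of covariates, nor their scale, nor the prior. A lower bound shows that at least one logarithm is necessary. The proof rests on a transport-entropy inequality for the posterior of the latent errors, obtained by repeatedly doubling the sample and halving it at random.

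*Keywords:* Data Augmentation; Log-Concave Distribution; Mixing Time; Scale Mixture of Gaussian Densities; Transport Inequality.

## 1 Introduction

Data augmentation is a standard way to compute a Bayesian logistic regression, and its efficiency is known to depend on the problem at hand. The Pólya-Gamma sampler of Polson et al. (2013) is uniformly ergodic under a Gaussian prior (Choi and Hobert, 2013). However, on unbalanced data it needs at least order $\sqrt n$ iterations, up to logarithms (Johndrow et al., 2019). For a design $X$ and a prior covariance $\Omega$, Lee and Zhang (2024) bound its mixing time by $\|X\|_{\rm op}^2\lambda_{\max}(\Omega)$ times a logarithmic factor. For the probit sampler, Ascolani and Zanella (2025) obtain the rate $2+\lambda_{\max}(X\Omega X')$. These quantities grow at least linearly in $n$ when there is an intercept with fixed prior variance, and they diverge as the prior becomes vague.

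A different approach starts from Durante (2019), who showed that a probit posterior under a Gaussian prior is a unified skew-normal (SUN) distribution and can be sampled exactly. The logistic law is a scale mixture of Gaussian laws (Andrews and Mallows, 1974; Stefanski, 1991), a fact already used for sampling by Holmes and Held (2006). Onorati and Liseo (2022) combine these two facts. Their pSUN Gibbs sampler alternates between the latent variances and an exact draw from the resulting probit posterior. They report nearly uncorrelated draws when $p>n$, and autocorrelations that do not grow with $n$ on unbalanced data. To our knowledge, no convergence rate has been proved for this algorithm.

The difficulty is that the logistic log-density is almost linear in its tails. The posterior of the latent errors is a product logistic law multiplied by a log-concave factor. Barthe and Klartag (2020) control the spectral gap of perturbed Gaussian scale mixtures when the factor is even, but binary data produce a skewed factor. The recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture (Bizeul et al., 2026) reduces the spectral gap to the largest eigenvalue of the posterior covariance, but it does not bound that eigenvalue. The law of total variance does not bound it either, because the worst direction depends on the data. Finally, a spectral gap alone loses a factor of order $n$ from a cold start.

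We establish three results.

1. For every design and every log-concave prior, and for typical responses under the model, the pSUN Gibbs sampler mixes from a cold start in polylogarithmically many iterations. Hence polylogarithmically many draws from probit posteriors yield a draw from the logit posterior.
2. A logarithmic factor and the restriction to typical responses are both unavoidable. No bound depending only on $n$ and the confidence level holds for the Pólya-Gamma sampler.
3. The posterior of the latent errors satisfies a sub-Gaussian inequality and a transport-entropy inequality with polylogarithmic constants. No curvature, incoherence or sample size condition is needed.

Section 2 describes the model and the sampler. Section 3 states the convergence results, and Section 4 presents the two inequalities behind them. Section 5 gives examples and Section 6 discusses what remains open. The proofs follow in the Supplementary Materials.

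## 2 The pSUN Gibbs Sampler

Let $X\in\mathbb R^{n\times p}$ be arbitrary and let $\beta$ have a proper log-concave prior. The prior may be supported on an affine subspace, so offsets are allowed. Gaussian and SUN priors are the main examples. Write $\eta=X\beta$, and let $\rho$ be the law of $\eta$, which is log-concave.

Let $\Lambda$ and $\lambda$ be the standard logistic CDF and density. Let $\mathrm{LK}$ be the law of four times the square of a Kolmogorov variable. The logit model has the representation
$$
V_i\sim \mathrm{LK},\qquad T_i\mid V_i\sim N(0,V_i),\qquad Y_i=\mathbb I\{T_i\le \eta_i\},\qquad i=1,\dots,n, \tag{1}
$$
where the pairs $(V_i,T_i)$ are independent of each other and of $\beta$. Each $T_i$ is standard logistic. The symbol $\mathrm P$ refers to this joint model, so $Y$ has the prior predictive law.

We call $T$ the vector of *latent errors*. Its posterior $\pi_y$ has density proportional to
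$$
\prod_{i=1}^n\lambda(t_i)\;\cdot\;\rho\big\{\eta:\ y_i=\mathbb I\{t_i\le\eta_i\}\text{ for all }i\big\}, \tag{2}
$$
which is log-concave by Prékopa's theorem.

Given $y$ and a starting vector $V^{(0)}$, the sampler repeats two steps.

> 1. Draw $(\beta^{(k)},T^{(k)})$ from the law of $(\beta,T)$ given $V=V^{(k-1)}$ and $Y=y$.
> 2. Independently for each $i$, draw $V_i^{(k)}$ from the law of $V_i$ given $T_i=T_i^{(k)}$.

Step 1 consists of one draw from the probit posterior with the same prior and with rows $X_i/\sqrt{V_i}$, followed by $n$ univariate truncated normal draws. For a Gaussian or SUN prior, this is the algorithm of Onorati and Liseo (2022), up to changing the sign of $T_i$ when $y_i=0$.

The chain $(\beta^{(k)},T^{(k)})$ is reversible and has nonnegative spectrum. Its relaxation time, the inverse of its spectral gap, is
$$
\tau(y)=\sup_f\frac{\mathrm{Var}(f\mid y)}{\mathrm E\{\mathrm{Var}(f\mid V,y)\mid y\}}=\frac1{1-\varrho^2}. \tag{3}
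$$
Here $f$ ranges over nonconstant square integrable functions of $(\beta,T)$, and $\varrho$ is the posterior maximal correlation between $(\beta,T)$ and $V$ (Liu et al., 1994).

We write $H(\nu\mid\mu)$ for relative entropy and $|\cdot|$ for the Euclidean norm. The letters $c,C,C_0,C_1$ denote positive universal constants; $c$ and $C$ may change between occurrences. Given $\delta\in(0,1)$, we set throughout
$$
L=20\log(2n/\delta),\qquad \varepsilon=e^{-L/2}=(\delta/2n)^{10}.
$$

## 3 Convergence of the Sampler

The following theorem is our main result.

**Theorem 1.** *For every design $X$, every log-concave prior and every $\delta\in(0,1)$, there is a set $\mathcal Y\subset\{0,1\}^n$ with $\mathrm P(Y\in\mathcal Y)\ge1-\delta$ such that the following hold for all $y\in\mathcal Y$.*

**A.** *For every $M\ge1$ and every start $V^{(0)}\in[1/M,M]^n$, the law of $(\beta^{(k)},T^{(k)})$ has relative entropy at most $\delta$ with respect to the posterior whenever*
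$$
k\ge C L^{12}(L+\log M).
$$

**B.** $\tau(y)\le CL^7$.

**Proof:** Section S.4.

The start $V^{(0)}=(1,\dots,1)$ corresponds to the ordinary probit posterior and gives $k=O(L^{13})$. By part B, a stationary run of length $N$ has effective sample size at least $N/(2CL^7)$ for every square integrable function of $\beta$.

Part A does not use the KLS theorem. Part B uses it once, and the earlier bound of Klartag (2023) would give $L^8$ in place of $L^7$.

The next theorem shows that the form of these bounds is forced, and that they distinguish the pSUN sampler from its main competitor.

**Theorem 2.**

**A.** *For all $n\ge2$ and $a\ge1$, there are a design and a Gaussian prior, with offsets, for which*
$$
\mathrm P\{\tau(Y)\ge ca\}\ge1-\exp\big(-\lfloor n/2\rfloor e^{-2a}/6\big).
$$

**B.** *Let $n=p=1$, $X=1$ and $\beta\sim N(0,\sigma^2)$ with $\sigma\ge1$. For both values of $y$, the Pólya-Gamma sampler has relaxation time at least $c\sigma$.*

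**Proof:** Section S.5.

Taking $a=\frac14\log n$ gives $\tau(Y)\ge c\log n$ with probability tending to one. Taking $a=\frac12\log\{n/(36\delta)\}$, for $\delta\le1/2$ and $n/\delta$ large, shows that the worst-case $(1-\delta)$-quantile of $\tau(Y)$ lies between $cL$ and $CL^7$. Letting $a\to\infty$ with $n=2$ shows that the exceptional set of responses cannot be removed.

## 4 The Posterior Distribution of the Latent Errors

### 4.1 Doubling and Halving the Sample

Under the prior the latent errors are independent. The next theorem says that, after conditioning on typical responses, bounded functions of them remain sub-Gaussian in all directions at once, up to a small additive term.

**Theorem 3.** *Let $g:\mathbb R\to[0,1]$ be measurable. With probability at least $1-5n\varepsilon$, every probability measure $\nu$ on $\mathbb R^n$ satisfies*
$$
\sum_{i=1}^n\big\{\mathrm E_\nu\, g(T_i)-\mathrm E_{\pi_Y}g(T_i)\big\}^2\le C_0L^5\,\{H(\nu\mid\pi_Y)+\varepsilon\}.
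$$

**Proof:** Section S.2.

The proof imagines $m$ replicates of each response and follows the best constant in an inequality of this kind as $m$ doubles. Discarding half of the replicates increases the constant by a factor of at most $2$, on average. This holds because the logit link is canonical, so the information in the second half equals the convexity supplied by the first. On the other hand, given all $2m$ replicates, the first $m$ are a random half. Keeping a random half of the statistics multiplies the constant by $1/2$, up to an additive error. The two factors cancel exactly. After $O(L)$ doublings the sample is large enough for a direct bound.

Several ingredients come from earlier work. Conditioning on additional observations is the principle of stochastic localization (Eldan, 2013; Chen and Eldan, 2022), and the inequality above is a form of Chen and Eldan's entropic stability. Gu et al. (2026) use exponential family replicates and prove a variance contraction, which is the closest precedent for our doubling step. That step uses a transport inequality of Bobkov and Ledoux (2000); see also Cordero-Erausquin (2017). The halving step adapts the chaining argument of Rudelson and Vershynin (2008), with nets built by multiplicative weights (Arora et al., 2012). Iterated random halving appears in Talagrand (1990).

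### 4.2 A Transport Inequality

Define a cost that is quadratic near zero and linear at infinity,
$$
h(u)=\sum_{i=1}^n h_1(u_i),\qquad h_1(u)=L^2\Big(\sqrt{1+u^2/L^2}-1\Big).
$$
It satisfies
$$
\frac{u^2}{2+|u|/L}\le h_1(u)\le\min\Big(\frac{u^2}2,\,L|u|\Big). \tag{4}
$$
Let $\mathcal W(\nu,\mu)$ be the infimum of $\mathrm E\,h(Z_1-Z_0)$ over couplings with $Z_0\sim\nu$ and $Z_1\sim\mu$.

**Theorem 4.** *With probability at least $1-9\delta/10$, every probability measure $\nu$ on $\mathbb R^n$ satisfies*
$$
\mathcal W(\nu,\pi_Y)\le C_1L^{12}\{H(\nu\mid\pi_Y)+\sqrt\varepsilon\}.
$$

**Proof:** Section S.3.

A recent preprint (OpenAI, 2026) derives a logarithmic Sobolev inequality from sub-Gaussianity for general log-concave measures. We do not use it, and $\pi_y$ itself has exponential tails. We use instead the fact that Theorem 3 holds for *every* log-concave prior, so it survives the observation of extra binary marks on the errors.

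Theorem 4 yields entropy contraction because one sweep of the sampler does at least as well as a short displacement towards $\pi_y$, up to a quadratic penalty. This is analogous to the optimization view of the proximal sampler in Chen et al. (2022).

## 5 Examples

### 5.1 Many Covariates and Gaussian Process Priors

The coverage study of Onorati and Liseo (2022) draws $\beta$ from its prior and $Y$ from the model, with $p>n$. This is the setting of Theorem 1, whose bounds do not involve $p$.

The theorem also covers a nonparametric predictor with a Gaussian process prior. Take $X=I_n$ and let $\beta$ be the values of the process at the design points. The bounds then hold for every kernel and every set of design points.

### 5.2 Unbalanced Data

If $\delta<\mathrm P(Y=y)$, then necessarily $y\in\mathcal Y$. Theorem 1 therefore gives a bound for each individual response vector.

Consider the intercept-only model with $\beta\sim N(0,\sigma^2)$ and $\sigma\ge1$. On the interval $[1/(8n),1-1/(8n)]$, the prior density of $\Lambda(\beta)$ is at least $\sigma^{-1}\exp\{-\frac12\log^2(8n)\}$. Each binomial probability integrates to $1/(n+1)$ over $[0,1]$, hence to at least $1/(4n)$ over that interval. Thus
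$$
\mathrm P\Big(\sum_iY_i=j\Big)\ge\frac{\exp\{-\frac12\log^2(8n)\}}{4n\sigma},\qquad j=0,\dots,n.
$$
Take $\delta$ equal to half of this bound. Then $\mathcal Y$ contains a vector with each possible number of successes. By symmetry, both conclusions of Theorem 1 hold for *every* $y$, with $L\le C\{\log^2(2n)+\log\sigma\}$. In particular, the polynomial slowdown of Johndrow et al. (2019) does not occur.

### 5.3 Fixed Parameters and Misspecified Data

Suppose the responses follow another law $\mathrm P^*$ whose relative entropy with respect to the prior predictive law is at most $D$. Data processing gives
$$
\mathrm P^*(Y\notin\mathcal Y)\le\frac{D+\log2}{\log(1/\delta)}.
$$
So the conclusions of Theorem 1 hold with $\mathrm P^*$-probability at least $1-\alpha$ when $L=20\{\log(2n)+(D+1)/\alpha\}$.

For a fixed true parameter $\beta^*$ and the prior $N(0,\sigma^2I_p)$, one may take
$$
D=\frac{|\beta^*|^2}{2\sigma^2}+\frac12\log\det\Big(I_p+\frac{\sigma^2}4X'X\Big).
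$$
This is the Gaussian variational bound of Kakade and Ng (2004). It follows from (S1) below, with $Z=\beta^*$ and $Z'\sim N(\beta^*,(\sigma^{-2}I_p+X'X/4)^{-1})$, because the relative entropy between the two response laws is at most $|X(Z'-Z)|^2/8$.

## 6 Conclusion

The insensitivity to dimension and imbalance seen in simulations of the pSUN Gibbs sampler holds, up to logarithmic factors, for all designs and all Gaussian priors. For typical data, any exact sampler for probit posteriors gives a sampler for logit posteriors with polylogarithmically many calls.

Our results count iterations. Each iteration still needs an exact SUN draw, which is expensive for large $n$ with the method of Botev (2017). The exponents $7$ and $13$ are unlikely to be optimal, and our lower bound has exponent $1$. The cancellation in Section 4.1 uses the canonical link, so other links remain open. So do versions of the sampler that also update latent prior scales, as for Laplace or Dirichlet-Laplace priors.

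---

# Supplementary Materials: Proofs of Theorems

## S.1 Auxiliary Results

We use the chain rule, convexity and data processing for $H$, Pinsker's inequality, Hoeffding's lemma, and the variational inequality $\mathrm E_\nu f\le H(\nu\mid\mu)+\log \mathrm E_\mu e^f$. We write $H(Z\mid\mu)$ for the relative entropy of the law of $Z$, and $\mathrm{kl}(q\mid q')$ for that between two Bernoulli laws.

Let $(Z,Z')$ be any coupling, let $P$ be a Markov kernel, and draw $O$ from $P_Z$. The chain rule and convexity give
$$
H\big((Z',O)\mid\mu\otimes P\big)\le H(Z'\mid\mu)+\mathrm E\,H(P_Z\mid P_{Z'}). \tag{S1}
$$

To handle large errors, set $r(t)=(|t|-L)_+$ and $R(t)=\sum_i r(t_i)$. Since $\lambda(t)\le e^{-|t|}$,
$$
\mathrm E\,e^{R(T)/2}\le(1+2e^{-L})^n\le1+4ne^{-L}.
$$
By Markov's inequality, the set $\mathcal Y_0=\{y:\mathrm E_{\pi_y}e^{R/2}\le1+\varepsilon\}$ has probability at least $1-4n\varepsilon$. For $y\in\mathcal Y_0$ and every $\nu$,
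$$
\mathrm E_\nu R\le2\{H(\nu\mid\pi_y)+\varepsilon\},\qquad \mathrm E_{\pi_y}R^2\le8\varepsilon. \tag{S2}
$$

The first lemma is classical. Part A is the displacement convexity of McCann (1997), for the cost $h$. Part B is the inequality of Bobkov and Ledoux (2000).

**Lemma 1.** *Let $\mu$ be a log-concave probability measure on $\mathbb R^n$.*

**A.** *If $H(\nu_0\mid\mu)$ and $H(\nu_1\mid\mu)$ are finite, there is a coupling $(Z_0,Z_1)$ attaining $\mathcal W(\nu_0,\nu_1)$ such that $Z_s=(1-s)Z_0+sZ_1$ satisfies*
$$
H(Z_s\mid\mu)\le(1-s)H(\nu_0\mid\mu)+sH(\nu_1\mid\mu),\qquad 0\le s\le1 .
$$

**B.** *Let $A$ be convex, differentiable and Lipschitz, and let $\mu_A\propto e^{-A}\mu$ be a probability measure. If $H(\nu\mid\mu_A)<\infty$, there is a coupling of $Z\sim\mu_A$ and $Z'\sim\nu$ with*
$$
\mathrm E\{A(Z')-A(Z)-\nabla A(Z)\cdot(Z'-Z)\}\le H(\nu\mid\mu_A).
$$

**Proof of A:** Work in the affine hull of the support of $\mu$, where $\mu$ has a log-concave density $f_\mu$. The cost is smooth there, with positive definite Hessian.

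Suppose first that $\nu_0$ and $\nu_1$ have compact support. The optimal coupling is then $(Z_0,\Psi(Z_0))$ for an essentially injective map $\Psi$. This map is almost everywhere approximately differentiable, and $D\Psi$ is diagonalizable with nonnegative eigenvalues (Ambrosio et al., 2008, Theorems 6.2.4 and 6.2.7).

For $0<s<1$, the map $(1-s)\mathrm{Id}+s\Psi$ is also essentially injective. Indeed, suppose two distinct points with displacements $u\ne u'$ had the same image. Exchanging their targets would give displacements $(1-s)u+su'$ and $su+(1-s)u'$. By strict convexity this lowers the cost, contradicting cyclical monotonicity.

If $f_0$ is the density of $\nu_0$, the change of variables formula now gives
$$
H(Z_s\mid\mu)=\mathrm E\big[\log f_0(Z_0)-\log\det\{(1-s)I+sD\Psi(Z_0)\}-\log f_\mu(Z_s)\big].
$$
The integrand is convex in $s$, which proves the claim.

In general, condition $\nu_0$ and $\nu_1$ on increasing balls. Their entropies converge. They have finite first moments, since $\mu$ has an exponential moment, and $h$ is Lipschitz, so the optimal costs converge too. Take a weak limit of the couplings and use lower semicontinuity of the cost and of $H$.

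**Proof of B:** We have $H(\cdot\mid\mu_A)=H(\cdot\mid\mu)+\mathrm E A+\text{const}$. Part A, with $\nu_0=\mu_A$ and $\nu_1=\nu$, therefore gives
$$
0\le H(Z_s\mid\mu_A)\le sH(\nu\mid\mu_A)-\mathrm E\{(1-s)A(Z_0)+sA(Z_1)-A(Z_s)\}.
$$
Divide by $s$ and let $s\downarrow0$, using dominated convergence. $\square$

For a probability measure $\mu$ and a finite vector $F$ of $[0,1]$-valued functions, define
$$
S(\mu,F)=\sup_{\nu:\,H(\nu\mid\mu)<\infty}\frac{|\mathrm E_\nu F-\mathrm E_\mu F|^2}{H(\nu\mid\mu)+\varepsilon}.
$$
For a random variable $Z$, write $\|Z\|_L=(\mathrm E|Z|^L)^{1/L}$.

**Lemma 2.** *Let $F=(F_j,F_j')_{j\le N}$ consist of $N\le e^{4L}$ pairs. Let $F^\sigma$ keep $F_j$ when $\sigma_j=1$ and $F_j'$ when $\sigma_j=-1$, where the $\sigma_j$ are independent uniform signs. Then*
$$
\|S(\mu,F^\sigma)\|_L\le\tfrac12S(\mu,F)+CL^{3/2}\sqrt{S(\mu,F)} .
$$

**Proof:** Put $S=S(\mu,F)$, and let $\mathcal D\subset\mathbb R^{2N}$ be the set of vectors
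$$
d=\frac{\mathrm E_\nu F-\mathrm E_\mu F}{\sqrt{H(\nu\mid\mu)+\varepsilon}} .
$$
This set contains $0$. Each $d\in\mathcal D$ satisfies $|d|^2\le S$ and, by Pinsker's inequality, $|d|_\infty\le1$. Writing $d=(d_j,d_j')_{j\le N}$, we have
$$
S(\mu,F^\sigma)\le\frac S2+\sup_{d\in\mathcal D}\Xi_d,\qquad \Xi_d=\frac12\sum_j\sigma_j(d_j^2-d_j'^2).
$$
The coefficients of $\Xi_d-\Xi_e$ have squared norm at most $2S|d-e|_\infty^2$. So $\Xi$ has sub-Gaussian increments for the metric $\sqrt{2S}\,|\cdot|_\infty$.

We claim that for $N^{-1/2}\le u\le1$ the set $\mathcal D$ is covered by $\exp(CL/u^2)$ sup-norm balls of radius $u$. Take $d\in\mathcal D$, coming from $\nu$, and put $w=H(\nu\mid\mu)+\varepsilon$. If $w>4/u^2$, the ball centred at $0$ contains $d$. Otherwise round $w$ up to a point $\hat w$ of the grid $\{\varepsilon(1+u/2)^{2j}:j\ge0\}$. There are at most $CL/u$ possible values of $\hat w$. Set $a=u\sqrt{\hat w}/2$.

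Start from $\hat\mu=\mu$. As long as some coordinate $f$ of $F$ or of $-F$ has $\mathrm E_\nu f-\mathrm E_{\hat\mu}f>a$, replace $\hat\mu$ by the probability measure proportional to $e^{af}\hat\mu$. By Hoeffding's lemma, each replacement lowers $H(\nu\mid\hat\mu)$ by at least $a^2-a^2/8$. The procedure therefore stops within $2w/a^2\le8/u^2$ steps. At that point
$$
\Big|d-\frac{\mathrm E_{\hat\mu}F-\mathrm E_\mu F}{\sqrt{\hat w}}\Big|_\infty\le\Big(1-\sqrt{w/\hat w}\Big)+\frac a{\sqrt{\hat w}}\le u .
$$
This centre is determined by $\hat w$ and by the list of signed coordinates used. There are at most $(CL/u)(4N+1)^{8/u^2}$ such centres, which proves the claim.

For $u<N^{-1/2}$ we use the trivial covering number $(2/u)^{2N}$. The integral $\mathcal I$, over $0<u\le1$, of the square root of the logarithm of the covering number thus satisfies
$$
\mathcal I\le\int_0^{N^{-1/2}}\sqrt{2N\log(2/u)}\,du+\int_{N^{-1/2}}^1\frac{C\sqrt L}u\,du\le CL^{3/2}.
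$$
Dudley's inequality in tail form (Vershynin, 2018, Theorem 8.1.6) gives $\sup_d\Xi_d\le C\sqrt S(\mathcal I+x)$ with probability at least $1-2e^{-x^2}$. Hence $\|\sup_d\Xi_d\|_L\le C\sqrt S(\mathcal I+\sqrt L)$. $\square$

## S.2 Proof of Theorem 3

The proof uses only $L\ge20\log(2n)$. The theorem therefore also holds, with the same $L$ and $\varepsilon$, for any model with fewer than $n$ observations. We may assume $C_0\ge1$.

**Step 1: replicated data.** Put $q_i=\Lambda(\eta_i)$ and $\theta=\Lambda(-2L)$. Let $\bar q_i$ be the point of $[\theta,1-\theta]$ nearest to $q_i$. Define
$$
f_1(q)=\frac1q\int_0^q g(\Lambda^{-1}(u))\,du,\qquad f_0(q)=\frac1{1-q}\int_q^1g(\Lambda^{-1}(u))\,du ,
$$
so that $\mathrm E\{g(T_i)\mid\eta,Y\}=f_{Y_i}(q_i)$. Comparing two uniform laws in total variation gives
$$
|f_1(q)-f_1(q')|\le\frac{|q-q'|}{\max(q,q')},\qquad |f_0(q)-f_0(q')|\le\frac{|q-q'|}{\max(1-q,1-q')}. \tag{S3}
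$$

Given $\eta$, let $Y_{ij}$, for $i\le n$ and $j\ge1$, be independent Bernoulli$(q_i)$ variables with $Y_{i1}=Y_i$. Let $Y^m=(Y_{ij})_{i\le n,\,j\le m}$ and let $\mu_m$ be the law of $\eta$ given $Y^m$. Set
$$
F^m(\eta)=\big(f_{Y_{ij}}(\bar q_i)\big)_{i\le n,\,j\le m},\qquad S_m=S(\mu_m,F^m),\qquad s_m=\|S_m\|_L .
$$

With $k_i=\sum_{j\le m}Y_{ij}$, we have $\mu_m\propto e^{-A}\rho$, where
$$
A(\eta)=\sum_i\{m\log(1+e^{\eta_i})-k_i\eta_i\}.
$$
Direct calculation shows that $A(\eta')-A(\eta)-\nabla A(\eta)\cdot(\eta'-\eta)=m\sum_i\mathrm{kl}(q_i\mid q_i')$. By Lemma 1B, for each value of $Y^m$ and each $\nu$ with $H(\nu\mid\mu_m)<\infty$, there is a coupling of $\eta\sim\mu_m$ and $\eta'\sim\nu$ with
$$
m\,\mathrm E\sum_i\mathrm{kl}(q_i\mid q_i')\le H(\nu\mid\mu_m). \tag{S4}
$$

**Step 2: doubling.** Fix $Y^m$, $\nu$ and this coupling. Generate from $\eta$ an array $Y^+$ of $m$ further replicates. Then $Y^+$ has its correct conditional law given $Y^m$, and the law of $\eta$ given $Y^+$ is $\mu_{2m}$.

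Let $\nu^+$ be the law of $\eta'$ given $Y^+$. The pairs $(\eta',Y^+)$ and $(\eta,Y^+)$ have the same second marginal, so the relative entropy between their laws is $\mathrm E\,H(\nu^+\mid\mu_{2m})$. By (S1) and (S4),
$$
\mathrm E\,H(\nu^+\mid\mu_{2m})\le H(\nu\mid\mu_m)+m\,\mathrm E\sum_i\mathrm{kl}(q_i\mid q_i')\le2H(\nu\mid\mu_m).
$$
Also, $\mathrm E_\nu F^m-\mathrm E_{\mu_m}F^m$ is the average over $Y^+$ of $\mathrm E_{\nu^+}F^m-\mathrm E_{\mu_{2m}}F^m$. The Cauchy–Schwarz inequality gives
$$
|\mathrm E_\nu F^m-\mathrm E_{\mu_m}F^m|^2\le \mathrm E\{S(\mu_{2m},F^m)\mid Y^m\}\,\{2H(\nu\mid\mu_m)+\varepsilon\}.
$$
The first factor does not depend on $\nu$. Therefore $S_m\le2\,\mathrm E\{S(\mu_{2m},F^m)\mid Y^m\}$, and by Jensen's inequality
$$
s_m\le2\,\|S(\mu_{2m},F^m)\|_L . \tag{S5}
$$

**Step 3: halving.** For each $i\le n$ and $j\le m$, exchange $Y_{ij}$ and $Y_{i,j+m}$ independently with probability $1/2$. This preserves the law of $Y^{2m}$ and leaves $\mu_{2m}$ unchanged. Hence $S(\mu_{2m},F^m)$ has the same law as $S(\mu_{2m},(F^{2m})^\sigma)$, with signs $\sigma$ independent of the data.

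Suppose $nm\le e^{4L}$ and apply Lemma 2 conditionally on $Y^{2m}$. Together with (S5), this gives $s_m\le s_{2m}+2CL^{3/2}\sqrt{s_{2m}}$, so
$$
\sqrt{s_m}\le\sqrt{s_{2m}}+CL^{3/2}. \tag{S6}
$$

**Step 4: the last level.** Let $m$ now be the power of $2$ in $[e^{3L},2e^{3L})$. Then $nm\le e^{4L}$ and $m\theta\ge e^L/2$. Given the data, define
$$
\mathcal E=\{\eta:\ k_i\le4m\bar q_i\ \text{ and }\ m-k_i\le4m(1-\bar q_i)\ \text{ for all }i\}.
$$
We have $q_i\le2\bar q_i$ and $1-q_i\le2(1-\bar q_i)$. Chernoff's bound, applied conditionally on $\eta$, gives
$$
\mathrm E\,\mu_m(\mathcal E^c)=\mathrm P(\eta\notin\mathcal E)\le2n\exp(-e^L/3).
$$

Recall that $\mathrm{kl}(q\mid q')\ge(q-q')^2/\{2\max(q,q')\}$. For $\eta\in\mathcal E$ and any $\eta'$, (S3) then gives
$$
k_i\{f_1(\bar q_i)-f_1(\bar q_i')\}^2\le\frac{4m(q_i-q_i')^2}{\max(\bar q_i,\bar q_i')}\le\frac{8m(q_i-q_i')^2}{\max(q_i,q_i')}\le16\,m\,\mathrm{kl}(q_i\mid q_i').
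$$
The $m-k_i$ failures satisfy the same bound. Using the coupling in (S4),
$$
|\mathrm E_\nu F^m-\mathrm E_{\mu_m}F^m|^2\le\mathrm E|F^m(\eta')-F^m(\eta)|^2\le32\,H(\nu\mid\mu_m)+nm\,\mu_m(\mathcal E^c).
$$
It follows that
$$
s_m\le32+e^{9L/2}\{2n\exp(-e^L/3)\}^{1/L}\le C.
$$

There are at most $5L$ doublings between $1$ and $m$, so (S6) yields $s_1\le CL^5$. By Markov's inequality, $S_1\le eCL^5$ with probability at least $1-e^{-L}$. Intersect this event with $\{Y\in\mathcal Y_0\}$. The intersection has probability at least $1-5n\varepsilon$, and we fix $y$ in it.

**Step 5: return to the latent errors.** Let $H=H(\nu\mid\pi_y)<\infty$. Extend $\nu$ to a law of $(\eta,T)$ using the posterior conditional law of $\eta$ given $T$. Its entropy relative to the joint posterior is still $H$. Write
$$
(g(T_i))_{i\le n}=F^1(\eta)+D+D',\qquad D_i=g(T_i)-f_{y_i}(q_i),\qquad D_i'=f_{y_i}(q_i)-f_{y_i}(\bar q_i).
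$$
We bound the squared change in the mean of each term when the posterior is replaced by $\nu$.

For $F^1$, it is at most $S_1(H+\varepsilon)$, by data processing.

Under the posterior and given $\eta$, the $D_i$ are independent, centred, and take values in intervals of length one. So $\log\mathrm E(e^{u\cdot D}\mid y)\le|u|^2/8$ for all $u$. The variational inequality gives $|\mathrm E_\nu D|^2\le H/2$.

For $D'$, suppose $y_i=1$. If $q_i\ge\theta$, then $|D_i'|\le2\theta$ by (S3). If $q_i<\theta$, then $T_i\le\eta_i<-2L$, so $D_i'^2\le1\le r(T_i)$. The case $y_i=0$ is symmetric. Hence $|D'|^2\le4n\theta^2+R(T)\le\varepsilon+R(T)$. By (S2), the squared change in the mean of $D'$ is at most $C(H+\varepsilon)$.

The three bounds prove the theorem. $\square$

## S.3 Proof of Theorem 4

**Step 1: marks.** Define a CDF $G$ by
$$
G(t)=\frac12+\frac t{8L}\quad(|t|\le2L),\qquad G(-t)=1-G(t)=\frac14e^{-(t-2L)/(2L)}\quad(t>2L).
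$$
Its density is log-concave, and hence so are $G$ and $1-G$.

Given $(\eta,T)$, let $B_1,\dots,B_n$ be independent marks with $B_i\sim\text{Bernoulli}(G(T_i))$. Let $I_1,I_2,\dots$ be independent uniform indices in $\{1,\dots,n\}$, independent of everything else. Define the history $\mathcal H_k=(I_j,B_{I_j})_{j\le k}$. Let $J_k$ be the set of indices not visited by time $k$, and let $\pi^k$ be the law of $T$ given $Y$ and $\mathcal H_k$.

Condition on the indices and on $(Y_i,B_i)_{i\notin J_k}$. Each factor $\mathrm P(Y_i,B_i\mid\eta_i)$ is the integral of $\lambda G$ or $\lambda(1-G)$ over a half-line with endpoint $\eta_i$. It is therefore log-concave in $\eta_i$, and the conditional law of $\eta$ is log-concave. Moreover, $(T_i)_{i\in J_k}$ are still independent logistic variables, independent of $\eta$.

The unvisited observations thus form a model of type (1) with a new log-concave prior. By Theorem 3 and data processing, with probability at least $1-5n\varepsilon$,
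$$
\sum_{i\in J_k}\{\mathrm E_{\nu'}G(T_i)-\mathrm E_{\pi^k}G(T_i)\}^2\le C_0L^5\{H(\nu'\mid\pi^k)+\varepsilon\}\quad\text{for all }\nu'. \tag{S7}
$$
Let $b_k(y)$ be the probability, given $Y=y$, that (S7) fails.

Set $\Gamma=192\,C_0L^5$ and $z=1+\Gamma/n$. Let $k^*$ be an independent Poisson variable with mean $n/\Gamma$. Then $\mathrm E\,z^{k^*}=e$ and $\mathrm E\,k^*z^{k^*}\le2en$. Define
$$
b(y)=\mathrm E\Big\{z^{k^*}\sum_{k<k^*}b_k(y)\Big\},
$$
so that $\mathrm E\,b(Y)\le28n^2\varepsilon$. From now on fix $y\in\mathcal Y_0$ with $b(y)\le\sqrt\varepsilon$. The excluded responses have probability at most $4n\varepsilon+28n^2\sqrt\varepsilon\le9\delta/10$.

**Step 2: decomposing $\nu$ along the marks.** Let $H(\nu\mid\pi_y)<\infty$ and $T'\sim\nu$. We construct, jointly with $T'$, a history whose law is that of the true history given $Y=y$.

Suppose $\mathcal H_k$ has been built, and let $\nu^k$ be the law of $T'$ given $\mathcal H_k$. Draw the next index $i$ uniformly. If it has been visited, repeat its mark. Otherwise put
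$$
x=\mathrm E_{\pi^k}G(T_i),\qquad x'=\mathrm E_{\nu^k}G(T_i).
$$
Assume $x\ge x'$; in the other case exchange the roles of $0$ and $1$. Draw the mark with success probability
$$
Q(T_i')=G(T_i')+\alpha\{1-G(T_i')\},\qquad \alpha=\frac{x-x'}{1-x'}\in[0,1].
$$
Given the history, this mark has success probability $x$, as required. By the chain rule, the step increases $H(\nu^k\mid\pi^k)$, on average over the mark, by exactly $\mathrm E_{\nu^k}\mathrm{kl}\{Q(T_i)\mid G(T_i)\}$.

For $|t|\le2L$, the chi-square bound gives
$$
\mathrm{kl}\{Q(t)\mid G(t)\}\le\alpha^2\frac{1-G(t)}{G(t)}\le3\alpha^2.
$$
For $|t|>2L$,
$$
\mathrm{kl}\{Q(t)\mid G(t)\}\le\log4+\frac{|t|-2L}{2L}\le r(t).
$$
If $\nu^k(|T_i|\le2L)\ge1/2$, then $1-x'\ge1/8$ and $\alpha^2\le64(x-x')^2$. Otherwise $\alpha^2\le1\le\mathrm E_{\nu^k}r(T_i)$. In both cases the increase is at most
$$
192(x-x')^2+4\,\mathrm E_{\nu^k}r(T_i).
$$

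Put $a_k=\mathrm E\,H(\nu^k\mid\pi^k)+\varepsilon$, and average the last bound over $i$ and over the history. Use (S7) when it holds and $(x-x')^2\le1$ when it fails. Since the average of $\nu^k$ is $\nu$,
$$
a_{k+1}\le z\,a_k+192\,b_k(y)+\frac4n\mathrm E_\nu R .
$$
Iterating, averaging over $k^*$, and using (S2), we obtain
$$
\mathrm E\,a_{k^*}\le e\,a_0+192\,b(y)+8e\,\mathrm E_\nu R\le C\{H(\nu\mid\pi_y)+\sqrt\varepsilon\}. \tag{S8}
$$

**Step 3: forgetting which indices were marked.** Let $\tilde B_i$ be the mark of $i$ if $i$ has been visited by time $k^*$, and an independent fair coin otherwise. Since $k^*$ is Poisson, the indices are visited independently, each with probability
$$
\gamma=1-e^{-1/\Gamma}\in[1/(2\Gamma),\,1/2].
$$
In the true model, given $T$ and $Y$, the $\tilde B_i$ are therefore independent with success probabilities $\frac12+\gamma\{G(T_i)-\frac12\}$. The law of $T$ given $Y=y$ and $\tilde B$ is
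$$
\tilde\pi(dt)\propto\exp\Big\{-\sum_i\varphi_i(t_i)\Big\}\pi_y(dt),\qquad \varphi_i(t)=-\log\Big[\tfrac12+(2\tilde B_i-1)\gamma\{G(t)-\tfrac12\}\Big].
$$

Apply the same operation to the history built in Step 2, and let $\tilde\nu$ be the law of $T'$ given $\tilde B$. The vector $\tilde B$ has the same law in both constructions. By data processing,
$$
\mathrm E\,H(\tilde\nu\mid\tilde\pi)\le\mathrm E\,a_{k^*}. \tag{S9}
$$

On $(-2L,2L)$ we have $\varphi_i''\ge\kappa$, where $\kappa=\gamma^2/(64L^2)\ge cL^{-12}$. Also $|\varphi_i'|\le\gamma/(2L)$ everywhere. Let $\hat\varphi_i$ agree with $\varphi_i$ on $[-2L,2L]$ and continue along its tangent lines outside. Then $\hat\varphi_i$ is convex and $|\varphi_i-\hat\varphi_i|\le r$.

**Step 4: the coupling.** Given $\tilde B$, couple $Z_0\sim\tilde\nu$ and $Z_1\sim\tilde\pi$ by Lemma 1A with reference measure $\pi_y$. Define
$$
\Delta_i=\tfrac12\hat\varphi_i(Z_{0,i})+\tfrac12\hat\varphi_i(Z_{1,i})-\hat\varphi_i(Z_{1/2,i})\ge0 .
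$$
We have $H(\cdot\mid\tilde\pi)=H(\cdot\mid\pi_y)+\mathrm E\sum_i\varphi_i+\text{const}$. Since $R$ is convex, replacing each $\varphi_i$ by $\hat\varphi_i$ in the midpoint difference costs at most $R(Z_0)+R(Z_1)$. Hence, conditionally on $\tilde B$,
$$
0\le H(Z_{1/2}\mid\tilde\pi)\le\tfrac12H(\tilde\nu\mid\tilde\pi)-\mathrm E\sum_i\Delta_i+\mathrm E\{R(Z_0)+R(Z_1)\}.
$$

If $Z_{0,i}$ and $Z_{1,i}$ both lie in $[-2L,2L]$, then $(Z_{1,i}-Z_{0,i})^2\le8\Delta_i/\kappa$. Otherwise $r(Z_{0,i})+r(Z_{1,i})\ge L$, so $|Z_{1,i}-Z_{0,i}|\le3\{r(Z_{0,i})+r(Z_{1,i})\}$. By (4),
$$
h(Z_1-Z_0)\le\frac4\kappa\sum_i\Delta_i+3L\{R(Z_0)+R(Z_1)\}.
$$
After averaging over $\tilde B$, the pair $(Z_0,Z_1)$ is a coupling of $\nu$ and $\pi_y$. Therefore
$$
\mathcal W(\nu,\pi_y)\le\frac2\kappa\,\mathrm E\,H(\tilde\nu\mid\tilde\pi)+\Big(\frac4\kappa+3L\Big)(\mathrm E_\nu R+\mathrm E_{\pi_y}R).
$$
The theorem follows from (S2), (S8) and (S9). $\square$

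## S.4 Proof of Theorem 1

Let $\mathcal Y$ be the set of $y\in\mathcal Y_0$ for which the inequality of Theorem 4 holds, and the inequality of Theorem 3 holds with
$$
g(t)=\frac12+\frac{\max\{-L,\min(t,L)\}}{2L}.
$$
Its complement has probability at most $9n\varepsilon+9\delta/10\le\delta$. Fix $y\in\mathcal Y$.

Let $K_t$ be the law of $V$ given $T=t$. It is unchanged by further conditioning on $\beta$ or $Y$. Put $U=-\log\lambda$, a convex function with $U'(t)=\tanh(t/2)$. Differentiating the mixture representation of $\lambda$ gives
$$
\omega(t):=\mathrm E(V_i^{-1}\mid T_i=t)=\frac{U'(t)}t\le\min\Big(\frac12,\frac1{|t|}\Big), \tag{S10}
$$
$$
t^2\,\mathrm{Var}(V_i^{-1}\mid T_i=t)=\omega(t)-U''(t)\le\frac12 . \tag{S11}
$$
The tangent inequality for $U$ at $t_i$ then yields
$$
H(K_t\mid K_{t'})=\sum_i\Big\{\omega(t_i)\frac{t_i'^2-t_i^2}2+U(t_i)-U(t_i')\Big\}\le\frac12\sum_i\omega(t_i)(t_i'-t_i)^2. \tag{S12}
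$$

**Proof of A:** Let $H_k=H(T^{(k)}\mid\pi_y)$. The law of $\beta$ given $(T,V,Y)$ does not depend on $V$. So $H_k$ is also the entropy of $(\beta^{(k)},T^{(k)})$ relative to the joint posterior.

We first bound $H_1$. Write $v=V^{(0)}$ and let $\phi_{v_i}$ be the $N(0,v_i)$ density. By (2), the density of $T^{(1)}$ with respect to $\pi_y$ is $\ell/\mathrm E_{\pi_y}\ell$, where
$$
\ell(t)=\prod_i\frac{\phi_{v_i}(t_i)}{\lambda(t_i)}.
$$
Since $\lambda(t)\ge e^{-|t|}/4$, we have $\ell\le(4\sqrt M e^{M/2})^n$. By (S2), $\mathrm E_{\pi_y}|T|^2\le2nL^2+16\varepsilon$. Jensen's inequality and $\lambda\le1$ then give $\log\mathrm E_{\pi_y}\ell\ge-CnML^2$. Thus
$$
H_1\le CnML^2 .
$$

Now couple $Z_0$, with the law of $T^{(k)}$, and $Z_1\sim\pi_y$ by Lemma 1A with reference measure $\pi_y$. Draw $V$ from $K_{Z_0}$, so that it has the law of $V^{(k)}$. By data processing, (S1) and (S12), for $0\le s\le1$,
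$$
H_{k+1}\le H\big((Z_s,V)\mid\pi_y\otimes K\big)\le(1-s)H_k+\frac{s^2}2\,\mathrm E\sum_i\omega(Z_{0,i})(Z_{1,i}-Z_{0,i})^2 .
$$

For all real $x$ and $u$,
$$
\omega(x)u^2\le3h_1(u)+8r(x+u)^2 .
$$
This follows from (4) and (S10) in three cases.

- If $|u|\le4L$, then $\omega(x)u^2\le u^2/2\le3h_1(u)$.
- If $|u|>4L$ and $|x|\ge|u|/2$, then $\omega(x)u^2\le2|u|\le3h_1(u)$.
- If $|u|>4L$ and $|x|<|u|/2$, then $r(x+u)\ge|u|/4$, so $\omega(x)u^2\le8r(x+u)^2$.

The coupling attains $\mathcal W$. Theorem 4 and (S2) therefore give
$$
H_{k+1}\le(1-s)H_k+\frac{s^2}2(3C_1L^{12}+64)(H_k+\sqrt\varepsilon).
$$
Choose $s=(3C_1L^{12}+64)^{-1}$. Then $H_{k+1}\le(1-s/2)H_k+(s/2)\sqrt\varepsilon$, and so
$$
H_k\le CnML^2e^{-s(k-1)/2}+\sqrt\varepsilon .
$$
Since $\sqrt\varepsilon\le\delta/32$, this is at most $\delta$ once $k\ge CL^{12}(L+\log M)$.

**Proof of B:** The vector $T$ differs from $\big(2L\{g(T_i)-\frac12\}\big)_{i\le n}$ by a vector of norm at most $R(T)$. By Theorem 3 and (S2), every $\nu$ with $H(\nu\mid\pi_y)=\log2$ satisfies
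$$
|\mathrm E_\nu T-\mathrm E_{\pi_y}T|\le CL^{7/2}.
$$

Let $u$ be a unit vector. Apply this bound to $\pi_y$ conditioned on $u\cdot T$ lying above its median, and then below it. The mean absolute deviation of $u\cdot T$ from its median is thus at most $CL^{7/2}$. For a one-dimensional log-concave law, the standard deviation is at most a universal multiple of this deviation. Hence $\|\mathrm{Cov}(\pi_y)\|_{\rm op}\le CL^7$.

The KLS theorem (Bizeul et al., 2026, Theorem 1.1) states that every log-concave probability measure $\mu$ on $\mathbb R^n$ satisfies
$$
\mathrm{Var}_\mu f\le C\,\|\mathrm{Cov}(\mu)\|_{\rm op}\,\mathrm E_\mu|\nabla f|^2 .
$$
Klartag (2023) proves the same with an extra factor $\log(2n)$.

Let $\psi(V)$ be bounded and put $f(t)=\mathrm E\{\psi(V)\mid T=t\}$. Then $\partial_if(t)=\mathrm{Cov}(\psi,-t_i/V_i\mid T=t)$. Given $T=t$, the variables $t_i/V_i$ are independent and have variance at most $1/2$, by (S11). Bessel's inequality gives $|\nabla f(t)|^2\le\frac12\mathrm{Var}(\psi\mid T=t)$. Under the posterior we therefore have
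$$
\mathrm{Var}\,f\le CL^7\,\mathrm E\,\mathrm{Var}(\psi\mid T)=CL^7(\mathrm{Var}\,\psi-\mathrm{Var}\,f).
$$
Since $f(T)=\mathrm E(\psi\mid\beta,T,y)$ and bounded functions are dense, $\varrho^2\le CL^7/(1+CL^7)$. By (3), $\tau(y)\le1+CL^7$. $\square$

## S.5 Proof of Theorem 2

We use twice the fact that a density bounded by $b$ has variance at least $1/(12b^2)$.

**Proof of A:** Take $\lfloor n/2\rfloor$ independent pairs of observations, adding a zero row if $n$ is odd. Each pair has its own coefficient $\zeta\sim N(0,a^2)$ and predictors $\eta_1=\zeta-a$ and $\eta_2=\zeta+a$. Let $\mathcal A$ be the event that its responses are $(1,0)$. Since $\Lambda(-u)\ge e^{-u}/2$ for $u\ge0$,
$$
\mathrm P(\mathcal A)\ge\tfrac14e^{-2a}\,\mathrm P(|\zeta|\le a)\ge\tfrac16e^{-2a}.
$$
So at least one pair has these responses with the stated probability. The pairs remain independent under the posterior. We test (3) with the error $T_1$ of such a pair.

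The density of $\zeta$ is at most $1/(2a)$. The density of $T_1$ given $\mathcal A$, at a point $t$, is therefore at most
$$
6e^{2a}\,e^t\int_{t+a}^\infty\frac{e^{-\zeta-a}}{2a}\,d\zeta=\frac3a .
$$
Hence $\mathrm{Var}(T_1\mid\mathcal A)\ge a^2/108$.

Given $V$ and $\mathcal A$, the density of $T_1$ is the $N(0,V_1)$ density times a log-concave function. So $\mathrm{Var}(T_1\mid V,\mathcal A)\le V_1$ (Brascamp and Lieb, 1976). Finally, $\mathrm E\,e^{V_1/4}=\mathrm E\,e^{T_1/\sqrt2}<\infty$, and Jensen's inequality gives
$$
\mathrm E(V_1\mid\mathcal A)\le4\log\big(6e^{2a}\,\mathrm E\,e^{V_1/4}\big)\le Ca .
$$
Thus $\tau(y)\ge ca$.

**Proof of B:** The posterior density of $\beta$ is at most twice the prior density. Hence $\mathrm{Var}(\beta\mid y)\ge\sigma^2/12$ and $\mathrm E(|\beta|\mid y)\le2\sigma$.

Let $w$ be the Pólya-Gamma variable. Then $\mathrm{Var}(\beta\mid w,y)=(w+\sigma^{-2})^{-1}\le1/w$. Given $\beta$, the density of $w$ is $\cosh(\beta/2)e^{-\beta^2w/2}f_{\rm PG}(w)$, where $f_{\rm PG}$ is the $\mathrm{PG}(1,0)$ density. This density is $O(w^{-3/2}e^{-1/(8w)})$ near zero (Polson et al., 2013), so $\int e^{1/(16w)}f_{\rm PG}(w)\,dw<\infty$.

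Jensen's inequality now gives $\mathrm E(1/w\mid\beta)\le C(1+|\beta|)$. Therefore $\mathrm E\{\mathrm{Var}(\beta\mid w,y)\mid y\}\le C\sigma$. The analogue of (3), tested with $f=\beta$, gives a relaxation time of at least $c\sigma$. $\square$
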